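\documentclass{eptcs}

\usepackage{amsthm,amssymb,mathtools,enumitem}
\setlist[enumerate]{leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\oc}{\overline{c}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ch}[2]{\mathbf{#1}+\mathbf{#2}}

\title{\bf Lifting finite choices to partial orders:\\ A dichotomy governed by blurred interval orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Lifting finite choices to partial orders}
\def\authorrunning{}

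\begin{document}
\maketitle

\begin{abstract}
\noindent
A partial choice records the items that an agent selects from some subsets of a finite set. It lifts to a class of strict partial orders if, for some order in the class, the selected items of each observed menu are exactly the maximal ones. We ask how large a class can be if lifting is to be tested efficiently.
Call a partial order a \emph{blurred interval order} if its items can be assigned real intervals of length at least $1$, so that a preferred item never starts before the worse one ends, and a gap of at least $1$ always produces a preference.
We prove that lifting to blurred interval orders is decidable in polynomial time. For every other finite partial order $H$, it is NP-hard to distinguish the choices explained by $H$, up to deletion and duplication of items, from those explained by no partial order at all.
Thus, unless $\mathrm{P}=\mathrm{NP}$, blurred interval orders form the largest class of finite partial orders that is closed under deletion and duplication and has a tractable lifting problem.
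We also classify lifting to the partial orders that satisfy any given set of $(m,n)$-Ferrers properties, and to those that omit any one given partial order. Each of these problems is either polynomial or NP-complete, and the boundary is drawn by the two conditions that define semiorders.
\end{abstract}

\section{Introduction}\label{SECT:intro}

The theory of revealed preferences explains the behavior of an agent by a preference that she maximizes. Its classical results assume that her choice is known on all menus, whereas an observer only sees a few of them. Cantone, Giarlotta, Maugeri and Watson~\cite{CGMW} (see also~\cite{CGW17}) call \emph{lifting problem} the task of deciding whether such observations extend to a total choice of a prescribed kind. They characterize lifting for several consistency axioms and for rationalizability. They leave open the lifting of quasi-transitive rationalizability, in which strict preference is a partial order, and that of the $(m,n)$-Ferrers properties of~\cite{GW14,CGGW16}.

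These questions belong to a larger one. Many theories of preference keep strict preference transitive and relax the transitivity of indifference. Among them are:
\begin{itemize}
\item \emph{semiorders}, due to Luce~\cite{Luc56}, which omit the two patterns $\ch22$ and $\ch31$;
\item \emph{interval orders}~\cite{Fis70}, which omit the first pattern, and \emph{semitransitive orders}, which omit the second;
\item the orders defined by weak or strict $(m,n)$\emph{-Ferrers properties}~\cite{GW14};
\item \emph{Pareto dominance} with respect to a given number of criteria.
\end{itemize}
Each of these classes is preserved when an item is deleted, or is replaced by several indistinguishable copies. We call \emph{model} any class of finite partial orders with these two closure properties. How permissive can a model be, if it has to be tested efficiently on incomplete data?

Earlier work treats one theory at a time. Richter's congruence axiom~\cite{Ric66} settles weak orders on arbitrary domains, and revealed preference axioms for intransitive indifference are studied in~\cite{Fis75,Gen91}. Bossert and Suzumura~\cite{BS10} characterize weaker forms of rationalizability on arbitrary domains, by conditions that quantify existentially over auxiliary maps. On the computational side, Demuynck~\cite{Dem14} proves hardness results for Pareto rationalization, and de Clippel and Rozen~\cite{dCR21} exhibit both tractable and NP-hard theories of bounded rationality.

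Here we answer the question for all models at once. We introduce the class of \emph{blurred interval orders}, in which items are intervals and comparisons across a short gap are left free. Our main result (Theorem~\ref{THM:main}) has two parts.
\begin{itemize}
\item Lifting to blurred interval orders is decidable in polynomial time.
\item If a model contains even one order that is not a blurred interval order, then its lifting problem is NP-hard. In fact it is NP-hard to find \emph{any} partial order that explains data known to come from the model.
\end{itemize}
So, unless $\mathrm P=\mathrm{NP}$, there is a largest tractable model. It strictly contains both the interval orders and the semitransitive orders.

A submodel of a tractable model may still be hard to test exactly, and we settle the exact problem for two families of classes. Lifting to the partial orders with a given set of Ferrers properties is polynomial if the properties exclude $\ch22$ or $\ch31$, and NP-complete otherwise (Theorem~\ref{THM:Ferrers}). For finite ground sets, this answers the question of~\cite{CGMW}. Lifting to the partial orders that omit a single pattern is polynomial if the pattern embeds in $\ch22$ or $\ch31$, and NP-complete otherwise (Theorem~\ref{THM:pattern}).

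The closest relatives of blurred interval orders that we know are the double threshold digraphs of Hamburger et al.~\cite{HMPSX18}. These are semiorders with a band of free comparisons; they are characterized by forbidden cycles, and are transitive when the ratio of the thresholds is below $2$. Our class is an interval version of that case, and Lemma~\ref{LEM:heavy} uses the same method of potentials (see also~\cite{BIT17}). Our algorithm is constraint propagation for max-closed constraints, an idea of Jeavons and Cooper~\cite{JC95}. The core of the paper is the proof that this method reaches the exact limit of tractability. That proof starts from a theorem of Guruswami and Lee~\cite{GL18} on rainbow colorings, and uses powers of a structure as gadgets, as is customary for promise constraint satisfaction~\cite{BBKO21}.

Section~\ref{SECT:prelim} gives the background and states the main theorem. Section~\ref{SECT:liftings} contains the lifting characterizations, and Section~\ref{SECT:hard} the general hardness proof. Section~\ref{SECT:class} derives the two classifications, and Section~\ref{SECT:concl} concludes.

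\section{Preliminaries on choices and preferences}\label{SECT:prelim}

All ground sets are finite and nonempty.

\begin{definition}\rm
A \emph{choice} $c\colon\Omega\rightrightarrows U$ assigns a nonempty set $c(A)\subseteq A$ to each member $A$ of a family $\Omega$ of nonempty subsets of $U$. Members of $\Omega$ are \emph{menus}, and elements of $U$ are \emph{items}. The items in $\oc(A)\coloneqq A\setminus c(A)$ are \emph{rejected} from $A$. We write $x\succsim_c y$ if $x\in c(A)$ and $y\in A$ for some $A\in\Omega$.
\end{definition}

An \emph{order} is an irreflexive and transitive relation $\succ$ on a ground set. We write $x\succsim y$ if $y\not\succ x$. Two items, possibly equal, are \emph{unrelated} if $x\succsim y\succsim x$. We denote by $\mathbf m$ a chain of $m$ items, and by $\ch mn$ the disjoint union of two mutually unrelated chains. An order \emph{omits} $Q$ if none of its restrictions is isomorphic to $Q$. The \emph{ordinal sum} of a list of orders places each of them entirely above the previous ones. Every order is an ordinal sum of \emph{indecomposable} orders.

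\begin{definition}\rm
The \emph{pullback} of an order $(H,\succ)$ along a map $\pi\colon U\to H$ is the order on $U$ in which $x$ is above $y$ if and only if $\pi(x)\succ\pi(y)$. A \emph{model} is a class of orders closed under pullbacks, that is, under renaming, deletion and duplication of items.
\end{definition}

\begin{definition}\rm
A relation $\succ$ on $U$ \emph{rationalizes} $c\colon\Omega\rightrightarrows U$ if
\[
c(A)=\{x\in A: y\succ x\text{ for no }y\in A\}\qquad\text{for all }A\in\Omega.
\]
Given a class $\K$ of orders, $c$ has the \emph{$\K$-lifting property} if some member of $\K$ rationalizes it. The \emph{$\K$-lifting problem} is to decide this property, given $U$ and the list of all pairs $(A,c(A))$.
\end{definition}

Maximizing a rationalizing order over all nonempty subsets of $U$ gives a total choice that extends $c$, so this is lifting in the sense of~\cite{CGMW}. The class of all orders corresponds to the conjunction of the axioms $(\alpha)$, $(\gamma)$ and $(\rho)$; see~\cite{CGGW16}.

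A \emph{walk} in an order is a sequence of items, with repetitions allowed, each of whose steps is labeled \emph{strict} or \emph{weak}. A strict step from $x$ to $y$ requires $x\succ y$, and a weak one requires $x\succsim y$. The \emph{type} of the walk is the word that lists its steps, with $\sP$ for strict and $\sR$ for weak.

\begin{definition}[\cite{GW14}]\rm
Let $m\geq n\geq1$ and $m\geq2$. An order is \emph{weakly $(m,n)$-Ferrers} if $x_1\succsim\dots\succsim x_m$ and $y_1\succsim\dots\succsim y_n$ imply $x_1\succsim y_n$ or $y_1\succsim x_m$. It is \emph{strictly $(m,n)$-Ferrers} if the same holds with $\succ$ in place of $\succsim$.
\end{definition}

The strict property says that $\ch mn$ is omitted. The weak property forbids closed walks of type $\sR^{m-1}\sP\sR^{n-1}\sP$; since $\succsim$ is reflexive, it becomes stronger as $m$ or $n$ grows. Every order is weakly $(2,1)$-Ferrers, whereas the strict $(2,1)$ property defines weak orders. The weak and strict properties coincide for $(2,2)$, where they define interval orders, and for $(3,1)$, where they define semitransitive orders.

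The next definition introduces the central notion of the paper.

\begin{definition}\rm\label{DEF:blurred}
A relation $\succ$ on $U$ is a \emph{blurred interval order} if there are maps $\ell,r\colon U\to\mathbb R$ such that $r(x)-\ell(x)\geq1$ and
\[
\ell(y)-r(x)\geq1\quad\Longrightarrow\quad y\succ x\quad\Longrightarrow\quad \ell(y)-r(x)\geq0
\]
for all $x,y\in U$. We denote the class of these relations by $\B$.
\end{definition}

Such a relation is irreflexive. It is also transitive, because $x\succ y\succ z$ gives $\ell(x)\geq r(y)\geq\ell(y)+1\geq r(z)+1$. Hence $\B$ is a model.

\begin{example}\rm
The order $\ch32$ is neither an interval order nor semitransitive, but it belongs to $\B$. Use $[0,1]$, $[1,2]$, $[2,3]$ for the long chain, and $[\frac12,\frac32]$, $[\frac32,\frac52]$ for the short one.
\end{example}

\begin{theorem}\label{THM:main}
\begin{enumerate}[label=(\roman*)]
\item There is a polynomial-time algorithm that decides whether a choice has the $\B$-lifting property and, if so, returns a blurred interval order that rationalizes it.
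\item Let $H_0$ be any order not in $\B$. It is NP-hard to distinguish the choices rationalized by a pullback of $H_0$ from the choices rationalized by no order.
\end{enumerate}
\end{theorem}

Part~(i) is proved in Section~\ref{SECT:blurred}, and part~(ii) in Section~\ref{SECT:hard}.

\begin{corollary}\label{COR:largest}
Assume $\mathrm P\neq\mathrm{NP}$. The following statements are equivalent for a model $\K$:
\begin{enumerate}[label=(\alph*)]
\item $\K\subseteq\B$;
\item $\K$ is contained in a class of orders whose lifting problem is polynomial;
\item some polynomial-time algorithm returns a rationalizing order (not necessarily in $\K$) for every choice with the $\K$-lifting property.
\end{enumerate}
In particular, $\B$ is the largest model with a polynomial lifting problem.
\end{corollary}

\begin{proof}
By part~(i), statement (a) implies (b) and (c). If $H_0\in\K\setminus\B$, then a test as in (b) distinguishes the two cases of part~(ii). So does an algorithm as in (c): run it for its allotted time and check its output.
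\end{proof}

\section{Liftings}\label{SECT:liftings}

In this section we prove one lifting theorem for relations with a numerical representation. We then apply it to blurred interval orders and to Ferrers properties.

\subsection{Lifting to a scale}

\begin{definition}\rm
A \emph{scale} is a finite nonempty set $S$ of integer triples $(u,a,b)$, with $u<a\leq b$, that is closed under componentwise maximum. A relation $\succ$ on $U$ is \emph{represented on $S$} if there is a map $x\mapsto(u_x,a_x,b_x)$ from $U$ to $S$ such that, for all $x,y\in U$,
\begin{equation}\label{EQ:rep}
u_y\geq b_x\quad\Longrightarrow\quad y\succ x\quad\Longrightarrow\quad u_y\geq a_x.
\end{equation}
A class $\K$ of orders is \emph{scalable} if one can compute, in time polynomial in $N$, a scale such that the relations with at most $N$ items represented on it are exactly the members of $\K$ with at most $N$ items.
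\end{definition}

Thus $u_x$ is a utility, $a_x$ is the utility needed to beat $x$, and $b_x$ is a utility that suffices to beat $x$.

Given a choice $c\colon\Omega\rightrightarrows U$ and a scale $S$, we define sets $S^k_x\subseteq S$ by recursion. Put $S^0_x\coloneqq S$ for all $x\in U$. If some $S^k_x$ is empty, the recursion stops. Otherwise, let $(u^k_x,a^k_x,b^k_x)$ be the componentwise maximum of $S^k_x$, and let $S^{k+1}_x$ consist of the triples $(u,a,b)\in S^k_x$ such that:
\begin{enumerate}[label=(S\arabic*)]
\item $u<b^k_w$ whenever $w\succsim_c x$;
\item for each $A\in\Omega$ with $x\in\oc(A)$, there is $y\in A$ with $x\not\succsim_c y$ and $a\leq u^k_y$.
\end{enumerate}

\begin{theorem}\label{THM:scale}
A choice is rationalized by a relation represented on $S$ if and only if none of the sets $S^k_x$ is empty. Hence every scalable class has a polynomial lifting problem, and a rationalizing member of the class, if there is one, can be found in polynomial time.
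\end{theorem}

\begin{proof}
\emph{(Necessity).} Let $\succ$ rationalize $c$ and satisfy~\eqref{EQ:rep}. We show by induction on $k$ that $(u_x,a_x,b_x)\in S^k_x$ for all $x$. If $w\succsim_c x$, then $x\not\succ w$, so $u_x<b_w\leq b^k_w$. If $x\in\oc(A)$, then $y\succ x$ for some $y\in A$; hence $x\not\succsim_c y$ and $a_x\leq u_y\leq u^k_y$. Thus the triple of $x$ satisfies (S1) and (S2).

\emph{(Sufficiency).} Conditions (S1) and (S2) are upper bounds on single coordinates. So each $S^k_x$ is closed under maxima, and contains $(u^k_x,a^k_x,b^k_x)$. The sets decrease, hence they stabilize at some $k\leq|U||S|$. For this $k$, define
\[
y\succ x\quad\Longleftrightarrow\quad u^k_y\geq a^k_x\ \text{ and }\ x\not\succsim_c y.
\]
By (S1), $u^k_y\geq b^k_x$ implies $x\not\succsim_c y$, and so \eqref{EQ:rep} holds. By definition, no item of $c(A)$ is beaten in $A$. By (S2), every item of $\oc(A)$ is. Thus $\succ$ rationalizes $c$. The computation is polynomial in the sizes of $c$ and $S$.
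\end{proof}

\subsection{Lifting to blurred interval orders}\label{SECT:blurred}

\begin{definition}\rm
A \emph{heavy cycle} is a closed walk of positive length that has no two cyclically consecutive weak steps, and has at least twice as many strict steps as weak steps.
\end{definition}

\begin{lemma}\label{LEM:heavy}
The following statements are equivalent for an order with at most $N$ items:
\begin{enumerate}[label=(\roman*)]
\item it is a blurred interval order;
\item it has no heavy cycle;
\item it is represented on the scale $\{(\ell,r,r+N)\in\mathbb Z^3: \ell\geq-N,\ r\leq N^2,\ r-\ell\geq N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a digraph on the items, with an arc of the \emph{first kind} from $x$ to $z$ if $x\succ z$, and an arc of the \emph{second kind} if $x\succsim y\succ z$ for some $y$. Heavy cycles correspond to the closed walks of this digraph that have at least as many arcs of the first kind as of the second.

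(i)\,$\Longrightarrow$\,(ii). Along an arc of the first kind we have $r(x)\geq\ell(x)+1\geq r(z)+1$. Along one of the second kind we have $r(x)>\ell(y)-1\geq r(z)-1$. Summing along a heavy cycle gives $0>0$.

(ii)\,$\Longrightarrow$\,(iii). Give weight $N$ to the arcs of the first kind, and weight $1-N$ to the others. A simple cycle with $i$ arcs of the first kind and $j$ of the second has $i<j\leq N$, so its weight $(i-j)N+j$ is at most $0$. Let $r(x)$ be the largest weight of a walk of the digraph that starts at $x$, the empty walk included. Then $0\leq r(x)\leq N^2$, and $r(x)-r(z)$ is at least the weight of any arc from $x$ to $z$.

Put $\ell(y)\coloneqq\max\{r(z):y\succ z\}$, or $\ell(y)\coloneqq-N$ if $y$ is minimal. Then $y\succ x$ implies $\ell(y)\geq r(x)$. The arcs of the first kind give $r(y)-\ell(y)\geq N$. Those of the second kind give $\ell(y)<r(x)+N$ whenever $y\not\succ x$.

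(iii)\,$\Longrightarrow$\,(i). Divide all endpoints by $N$.
\end{proof}

The last step applies to every relation represented on the scale in~(iii). Hence $\B$ is scalable, and Theorem~\ref{THM:scale} yields Theorem~\ref{THM:main}(i).

\begin{example}\rm\label{EX:nine}
The orders $\ch33$ and $\ch42$ have heavy cycles, of types $\sP^2\sR\sP^2\sR$ and $\sP^3\sR\sP\sR$. Next, let $H_9$ have items $x_i,y_i,z_i$ for $i\in\mathbb Z_3$, with $x_i\succ y_i\succ z_i$, with $x_j\succ z_i$ if $j\neq i+1$, and with no other preferences. Since $z_i\succsim x_{i+1}$, it has a heavy cycle of type $(\sP^2\sR)^3$. It omits $\mathbf4$. It also omits $\ch33$, because $j=i+1$ and $i=j+1$ cannot both hold in $\mathbb Z_3$.
\end{example}

\subsection{Lifting of Ferrers properties}\label{SECT:Ferrers}

We shall reduce all tractable combinations of Ferrers properties to the following models:
\begin{itemize}
\item $\T$, the semitransitive orders;
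\item $\I_k$, the interval orders that omit $\ch{(k+2)}{1}$, for $k\geq1$, and $\I_\infty$, all interval orders;
\item $\J$, the orders represented by closed intervals with integer endpoints and length $0$ or $1$;
\item $\D$, the orders that omit $\mathbf3$, and $\D'\coloneqq\D\cap\I_\infty$;
\item $\Z_j$, for $0\leq j\leq\infty$, the orders with an integer map $t$ such that $0\leq t\leq j$, and $y\succ x$ if and only if $t(y)\geq t(x)+2$.
\end{itemize}
Here intervals $[\ell(x),r(x)]$ represent $\succ$ if $y\succ x$ is equivalent to $\ell(y)>r(x)$. We write $\Sigma\K$ for the class of ordinal sums of members of $\K$. For instance, $\Sigma\Z_0$ is the class of weak orders.

Recall the \emph{canonical representation} of an interval order. The sets $\{y:x\succsim y\}$ form a chain $Y_1\subsetneq\dots\subsetneq Y_s$. Let $r(x)$ be the index of the set determined by $x$, and let $\ell(y)$ be the least $i$ with $y\in Y_i$. These intervals represent the order, and each of $1,\dots,s$ is both a left and a right endpoint.

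The next lemma is close in spirit to the structure theory of semitransitive orders in~\cite{GMR14}. We give a direct proof.

\begin{lemma}\label{LEM:semitransitive}
The model $\T$ is scalable.
\end{lemma}

\begin{proof}
Put $M\coloneqq2N+1$, and let $\epsilon(t)\in\{0,1\}$ be the parity of $t$. The triples
\[
\big(t,\ t+M+\epsilon(t),\ t+M+1\big),\qquad 0\leq t\leq MN,
\]
increase componentwise with $t$, so they form a scale. In a relation represented on it, $x\succ y\succ z$ implies $u_x-u_z\geq2M+1$: a difference of $2M$ would force both $u_z$ and $u_y=u_z+M$ to be even. On the other hand, $z\succsim w\succsim x$ implies $u_x-u_z\leq2M$. Hence the relation is a semitransitive order.

Conversely, take a semitransitive order with at most $N$ items. Since there is no closed walk of type $\sP\sP\sR\sR$, a walk of type $\sP\sP\sR$ or $\sR\sP\sP$ can be replaced by one strict step. Likewise, a walk of type $\sR\sR\sP$ or $\sP\sR\sR$ can be replaced by one weak step. Give weight $1$ to strict steps and $-1$ to weak steps; the replacements preserve weight. A walk of weight $h\geq2$ has two adjacent strict steps, so repeated replacements turn it into a walk of type $\sP^h$. In the same way, a walk of weight $-h\leq-2$ turns into one of type $\sR^h$.

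It follows that no closed walk has positive weight, since going around it twice would produce a cycle of $\succ$. Let $v(x)\in\{0,\dots,N-1\}$ be the largest weight of a walk starting at $x$. A step of weight $\omega$ from $x$ to $y$ satisfies $v(x)-v(y)\geq\omega$; call it \emph{tight} if equality holds. Consider the strongly connected components of the digraph of tight steps. On each of them $v$ takes one value or two consecutive values. Indeed, otherwise two of its items satisfy $v(x)-v(y)=2$, and the tight walks from $x$ to $y$ and back reduce to a closed walk of type $\sP\sP\sR\sR$.

Number the components by $j\in\{0,\dots,N-1\}$, so that every tight step between distinct components decreases $j$. For $x$ in component $j$, put $t(x)\coloneqq Mv(x)+2j+\eta_j$. Here $\eta_j\in\{0,1\}$ is chosen so that $t$ is even at the least value of $v$ on the component. Since $0\leq 2j+\eta_j\leq M-2$, every step of weight $\omega$ from $x$ to $y$ satisfies $t(x)-t(y)\geq M\omega$, with equality only for tight steps inside a component. If such a step is strict, then $t(y)$ is even. Thus $x\succ y$ implies $t(x)\geq t(y)+M+\epsilon(t(y))$, and $x\succsim y$ implies $t(y)\leq t(x)+M$. This is~\eqref{EQ:rep}.
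\end{proof}

\begin{lemma}\label{LEM:scalable}
The models $\I_k$, $\J$, $\D$, $\D'$ and $\Z_j$ are scalable. If $\K_1$ and $\K_2$ are scalable, so is $\Sigma(\K_1\cup\K_2)$.
\end{lemma}

\begin{proof}
For $\D$, use the scale $\{(0,1,2),(1,2,2)\}$. For $\Z_j$, use the triples $(t,t+2,t+2)$ with $0\leq t\leq\min(j,2N)$; this range suffices, since gaps longer than $2$ between consecutive values can be shortened to $2$.

For the classes of interval orders, we use triples $(\ell,r+1,r+1)$. For $\J$, take $0\leq\ell\leq r\leq2N$ with $r\leq\ell+1$, again after shortening gaps. For $\D'$, take $1\leq\ell\leq r\leq N$ with $\ell=1$ or $r=N$. These intervals form no chain of three items, and they suffice: in the canonical representation, minimal items have $\ell=1$, and maximal items can be extended to $r=N$. Both families are closed under maxima.

For $\I_k$ we may assume $k\leq N$. By a theorem of Fishburn~\cite{Fis83} (see also~\cite[Theorem~2]{BIT17}), an order is in $\I_k$ if and only if it is represented by closed real intervals with lengths in $[1,k]$. After shortening uncovered gaps, these intervals lie in $[0,N(k+1)]$. Put $M\coloneqq2N$, and replace each endpoint $t$ by $M\lfloor t\rfloor+i$, where $i\in\{0,\dots,M-1\}$ is the rank of its fractional part among those of all endpoints. This preserves the order of the endpoints, and gives lengths in $[M,kM]$. So we can use the integer intervals in $[0,MN(k+2)]$ with $M\leq r-\ell\leq kM$, which are closed under maxima.

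Finally, stack $2N$ translated copies of the scales of $\K_1$ and $\K_2$, alternately, so that all entries of each copy exceed all entries of the previous ones. The union is a scale for $\Sigma(\K_1\cup\K_2)$.
\end{proof}

\begin{lemma}\label{LEM:structure}
\begin{enumerate}[label=(\alph*)]
\item An order is weakly $(3,2)$-Ferrers if and only if it belongs to $\J$.
\item An indecomposable member of $\J\cap\D$ belongs to $\Z_3$. An indecomposable weakly $(4,2)$-Ferrers order belongs to $\Z_2$.
\item An indecomposable weakly $(4,1)$-Ferrers order belongs to $\D\cup\Z_\infty$. If it is weakly $(5,1)$-Ferrers, then it belongs to $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a member of $\J$, a walk of type $\sR\sR$ from $z$ to $x$ gives $\ell(x)\leq r(z)+1$, and a walk of type $\sP\sR\sP$ from $x$ to $z$ gives $\ell(x)\geq r(z)+2$. So the weak $(3,2)$ property holds. Conversely, an order with this property is an interval order. In its canonical representation, every $x$ and $z$ with $\ell(x)=i+2$ and $r(z)=i$ are joined by a walk $x\succ y\succsim y'\succ z$, where $r(y)=\ell(y')=i+1$. An interval $w$ containing $i$ and $i+2$ would close this walk by $z\succsim w\succsim x$. Hence all canonical intervals have length $0$ or $1$.

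(b) In both cases the canonical intervals, with endpoints $1,\dots,s$, have length at most $1$. They include $[1,1]$ and $[s,s]$ and, by indecomposability, all $[i,i+1]$ with $i<s$. Suppose $\mathbf3$ is omitted. Then $s\leq3$, since otherwise $[1,1]$, $[2,3]$, $[s,s]$ form a chain; and if $s=3$, then $[2,2]$ does not occur. For $s=3$, assign $t=0,1,2,3$ to $[1,1]$, $[1,2]$, $[2,3]$, $[3,3]$. For $s\leq2$, assign $t=0,1,2$ to $[1,1]$, $[1,2]$, $[2,2]$. Suppose instead that the weak $(4,2)$ property holds. If some $x$ had $\ell(x)=3$, then $[1,1]\succsim[1,2]\succsim[2,3]\succsim x$ and the walk found in (a) would form a closed walk of type $\sR^3\sP\sR\sP$. So $s\leq2$.

(c) Let $\delta(x,y)$ be the least number of weak steps leading from $x$ to $y$. It is finite by indecomposability, and $y\succ x$ is equivalent to $\delta(x,y)\geq2$. The weak $(4,1)$ property says that $z\succ y\succ x$ implies $\delta(x,z)\geq4$.

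Suppose the order is not in $\D$. Then the largest value $d=\delta(p,q)$ of $\delta$ is at least $4$. A shortest walk $p=p_0,p_1,\dots,p_d=q$ has $p_4\succ p_2\succ p_0$, so the weak $(5,1)$ property fails. It remains to show that the order is in $\Z_\infty$. Put $v(x)\coloneqq\delta(p,x)$ and $w(x)\coloneqq\delta(x,q)$, so that $v(x)+w(x)\geq d$. We claim:
\begin{align}
&\text{if } w(x)\geq3,\ \text{ then }\ y\succ x\iff w(y)\leq w(x)-2;\label{EQ:w}\\
&\text{if } v(y)\geq3,\ \text{ then }\ y\succ x\iff v(x)\leq v(y)-2.\label{EQ:v}
\end{align}
The implications from right to left hold for all $x,y$, by the triangle inequality. For the converse in~\eqref{EQ:w}, let $z$ come three steps after $x$ on a shortest walk to $q$. If $y\succ x$ and $w(y)\geq w(x)-1=w(z)+2$, then $z\succ y\succ x$, although $\delta(x,z)\leq3$. The proof of~\eqref{EQ:v} is symmetric.

Put $t(x)\coloneqq d$ if $v(x)=d$, and $t(x)\coloneqq d-w(x)$ otherwise. Then $t(x)=d$ only if $v(x)=d$. Moreover, $v(x)=d$ implies $q\not\succ x$ by~\eqref{EQ:v}, that is, $w(x)\leq1$. Therefore, if $w(x)\geq3$, then \eqref{EQ:w} shows that $y\succ x$ is equivalent to $t(y)\geq t(x)+2$.

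Now let $w(x)\leq2$. Then $t(y)\geq t(x)+2$ holds exactly when $w(x)=2$ and $v(y)=d$. In that case $q\succ x$, so two applications of~\eqref{EQ:v} give $v(x)\leq d-2$ and $y\succ x$. Conversely, let $y\succ x$. As $v(x)\geq d-2\geq2$, we have $y\succ x\succ p$, so $v(y)\geq4$. Then \eqref{EQ:v} gives $d\geq v(y)\geq v(x)+2\geq d-w(x)+2$, which forces $w(x)=2$ and $v(y)=d$.
\end{proof}

For a set $\F$ of weak or strict Ferrers properties, let $\K_\F$ be the model of all orders that satisfy them. Call $\F$ \emph{strong} if it contains a weak property other than $(2,1)$, or one of the strict properties $(2,1)$, $(2,2)$, $(3,1)$. Equivalently, $\F$ is strong if and only if at least one of $\ch22$ and $\ch31$ is not in $\K_\F$.

\begin{theorem}\label{THM:strong}
If $\F$ is strong, then $\K_\F$ is scalable. Hence Theorem~\ref{THM:scale} characterizes the $\K_\F$-lifting property.
\end{theorem}

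\begin{proof}
Weak orders have all Ferrers properties. The order $\ch21$ has a closed walk of type $\sR\sR\sP$, and going around it twice violates the weak $(3,3)$ property. So $\K_\F=\Sigma\Z_0$ if $\F$ contains the strict $(2,1)$ property or a weak property with $n\geq3$. Assume from now on that it contains neither.

Suppose $\F$ contains neither the strict $(3,1)$ property nor a weak property with $m\geq3$. Then it contains a $(2,2)$ property, which implies all strict properties with $n\geq2$. So $\K_\F=\I_k$ for some $k\leq\infty$.

In all other cases $\F$ implies semitransitivity, and hence all strict properties with $m\geq3$. Then $\K_\F$ is defined by the weak $(m,1)$ properties with $m\leq\mu$ and the weak $(m,2)$ properties with $2\leq m\leq\nu$, for some $3\leq\mu\leq\infty$ and $1\leq\nu\leq\infty$. We claim that $\K_\F$ is given by the following table.
\[
\begin{array}{c|ccc}
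&\mu=3&\mu=4&\mu\geq5\\\hline
\nu=1&\T&\Sigma(\D\cup\Z_\infty)&\Sigma\D\\
\nu=2&\I_1&\Sigma(\D'\cup\Z_\infty)&\Sigma\D'\\
\nu=3&\J&\Sigma\Z_\infty&\Sigma\Z_3\\
\nu\geq4&\Sigma\Z_2&\Sigma\Z_2&\Sigma\Z_2
\end{array}
\]
A closed walk in an ordinal sum stays in one summand, so weak Ferrers properties can be checked on indecomposable summands. Lemma~\ref{LEM:structure} then shows that $\K_\F$ is contained in the class displayed.

For the reverse inclusions, note that a closed walk in a member of $\Z_\infty$ has at least twice as many weak steps as strict ones. So $\Z_\infty$ has the weak properties $(4,1)$ and $(3,2)$. Members of $\D\supseteq\Z_3\supseteq\Z_2$ have no walk of type $\sP\sP$, so they have all weak $(m,1)$ properties. Members of $\Z_2$ have no walk of type $\sP\sR\sP$, so they have all weak $(m,2)$ properties. This proves the claim, and Lemmas~\ref{LEM:semitransitive} and~\ref{LEM:scalable} complete the proof.
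\end{proof}

\section{The lifting problem in presence of a heavy cycle}\label{SECT:hard}

We now prove Theorem~\ref{THM:main}(ii). First we show that a shortest heavy cycle has a rigid structure. From this we deduce that a certain finite system of requirements is met by no order. Finally, we build choices that impose this system whenever a hypergraph cannot be colored.

\subsection{Shortest heavy cycles}

Let $H_0\notin\B$. By Lemma~\ref{LEM:heavy}, it has a heavy cycle. Fix one of least length $q$, and let $H$ be the pullback of $H_0$ to the set $\mathbb Z_q$ of its positions. Pullbacks of $H$ are pullbacks of $H_0$, so it suffices to prove the theorem for $H$. In this section, \emph{step} means one of the $q$ labeled steps $h\to h+1$ of the cycle.

A heavy cycle of least length has exactly twice as many strict steps as weak ones. Otherwise, two consecutive strict steps could be merged, and the result would still be heavy. So we can assign an integer \emph{floor} $\lambda(h)$ to each position, in such a way that a strict step goes down one floor, and a weak step goes up two.

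\begin{lemma}\label{LEM:floors}
If $h\succ h'$ and $\lambda(h)\leq\lambda(h')+1$, then $h\to h'$ is a strict step. Consequently:
\begin{enumerate}[label=(\alph*)]
\item positions on the same floor are unrelated;
\item positions on adjacent floors are unrelated, unless a strict step joins them;
\item the two ends of a weak step are unrelated.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow the cycle from $h'$ to $h$, and return to $h'$ by means of $h\succ h'$. This closed walk has length at most $q$, and its type has no two cyclically consecutive letters $\sR$. The number of letters $\sP$ minus twice the number of letters $\sR$ is $\lambda(h')-\lambda(h)+1\geq0$. So it is a heavy cycle. By minimality, its length is $q$ and this difference is $0$. Thus $h'=h+1$ and $\lambda(h')=\lambda(h)-1$, as claimed. Parts (a) and (b) follow at once. For a weak step $h\to h'$, we have just excluded $h\succ h'$, and $h'\not\succ h$ holds by definition.
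\end{proof}

We call the strict steps \emph{links}. A link $e$ goes from its \emph{top} $e^+$ to its \emph{bottom} $e^-$, and its \emph{level} is $\lambda(e^+)$. Let $L_t$ be the set of bottoms of the links of level $t$; it lies on floor $t-1$. Since weak steps are not consecutive, there are two possibilities for the link $f$ that follows $e$:
\begin{itemize}
\item $f^+=e^-$, and the level goes down by one;
\item $e^-\to f^+$ is a weak step, and the level goes up by one.
\end{itemize}

An \emph{arch of level $t$} is a stretch $e,\dots,e'$ of at least three consecutive links, whose two ends have level $t$ and whose other links have higher level. A full turn, with $e'=e$, is allowed. Let $g_1,\dots,g_s$ be the links of level $t+1$ in the arch, in order. Then $g_1$ immediately follows $e$, and $e'$ immediately follows $g_s$. Hence:
\begin{enumerate}[label=(A\arabic*)]
\item $e^-\to g_1^+$ is a weak step, so $g_1^+$ is the bottom of no link;
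\item $g_s^-=e'^+$;
\item for $2\leq p\leq s$, the stretch from $g_{p-1}$ to $g_p$ is a shorter arch, of level $t+1$;
\item if $s\geq2$, then the step leaving $g_1^-$ is weak, so $g_1^-$ is the top of no link.
\end{enumerate}

\subsection{An impossible order}

Let $W$ be the disjoint union of $H$ and the set $H^q$ of all maps from $\{1,\dots,q\}$ to $H$. Members of $H$ are called \emph{constants}, and are evaluated by $h(i)\coloneqq h$. We write $\varphi\parallel\psi$ if $\varphi(i)$ and $\psi(i)$ are unrelated for every $i$. A set $X\subseteq W$ \emph{covers} $\varphi\in W$ if:
\begin{itemize}
\item $\psi\parallel\psi'$ for all $\psi,\psi'\in X$;
\item for every $i$, there is $\psi\in X$ with $\psi(i)\succ\varphi(i)$.
\end{itemize}
Finally, $\varphi\in H^q$ \emph{reaches} $h\in H$ if the values of $\varphi$ are pairwise unrelated, and one of them is above $h$.

\begin{lemma}\label{LEM:impossible}
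No order $>$ on $W$ satisfies all of the following conditions:
\begin{enumerate}[label=(W\arabic*)]
\item if $\varphi\parallel\psi$, then $\varphi\not>\psi$;
\item if $X$ covers $\varphi$, then $\psi>\varphi$ for some $\psi\in X$;
\item if $\varphi$ reaches $h$, then $\varphi>h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Toward a contradiction, suppose $>$ is such an order.

\smallskip
\noindent\textsc{Claim:} \emph{Let $e,\dots,e'$ be an arch of level $t$. Let $\beta\in H^q$ have values in $L_t$, with $\beta(i)=e^-$, and let $j\neq i$. Then there is $\psi\in W$ with values in $L_{t+1}$ such that $\psi(j)=e'^+$ and $\psi\not>\beta$.}
\smallskip

We argue by induction on the length of the arch. Let $g_1,\dots,g_s$ be as above. It suffices to find $\psi$ with the required values, together with $\tau\in W$ such that $\tau>\psi$ and $\tau\parallel\beta$. Indeed, $\psi>\beta$ would then give $\tau>\beta$, against (W1).

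\smallskip
\emph{Case $s=1$.} Let $\psi$ be the constant $g_1^-$, which equals $e'^+$ by (A2). Define $\tau\in H^q$ by
\[
\tau(k)\coloneqq\begin{cases}g_1^+&\text{if }\beta(k)=e^-\\ e^+&\text{otherwise.}\end{cases}
\]
By (A1) and Lemma~\ref{LEM:floors}(c), $g_1^+$ and $e^-$ are unrelated. By Lemma~\ref{LEM:floors}(b), $e^+$ is unrelated to each member of $L_t$ other than $e^-$. Hence $\tau\parallel\beta$.

The positions $g_1^+$ and $e^+$ are unrelated too: $g_1^+\succ e^+$ would give $g_1^+\succ e^-$, and $e^+\succ g_1^+$ is excluded by Lemma~\ref{LEM:floors}. Since $\tau(i)=g_1^+$, the map $\tau$ reaches $g_1^-$. So $\tau>\psi$ by (W3).

\smallskip
\emph{Case $s\geq2$.} Since $s\leq q$, there is $\psi\in H^q$ with range $\{g_1^-,\dots,g_s^-\}$ such that $\psi(j)=g_s^-=e'^+$, and $\psi(k)=g_1^-$ exactly for $k=i$. Define $\tau\in H^q$ by
\[
\tau(k)\coloneqq\begin{cases}g_1^+&\text{if }k=i\\ g_1^-&\text{otherwise.}\end{cases}
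\]
As before, $\tau(i)$ and $\beta(i)$ are unrelated. The position $g_1^-$ lies on floor $t$, and by (A4) and Lemma~\ref{LEM:floors}(b) it is unrelated to all of $L_t$. Hence $\tau\parallel\beta$.

Let $k\neq i$. Then $\psi(k)=g_p^-$ for some $p\geq2$, and $\psi(k')=g_{p-1}^-$ for some $k'\neq k$. By (A3), the inductive hypothesis applies to the arch from $g_{p-1}$ to $g_p$, with $\psi,k',k$ in place of $\beta,i,j$. It yields $\psi_k\in W$, with values in $L_{t+2}$, such that
\[
\psi_k(k)=g_p^+\succ\psi(k)\qquad\text{and}\qquad\psi_k\not>\psi.
\]
We check that $X\coloneqq\{\tau\}\cup\{\psi_k:k\neq i\}$ covers $\psi$. The second requirement holds, because also $\tau(i)\succ\psi(i)$. As for the first, all values of the $\psi_k$ lie on floor $t+1$, and so does $g_1^+$; hence they are pairwise unrelated. The other value $g_1^-$ of $\tau$ is related to only one position on floor $t+1$, namely $g_1^+$. By (A1), this position is not in $L_{t+2}$. So $X$ covers $\psi$. Since no $\psi_k$ is above $\psi$, condition (W2) gives $\tau>\psi$. This proves the Claim.

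\smallskip
Now let $t$ be the least level of a link, and let $\beta\in H^q$ have range $L_t$. Fix $j$, and let $e'$ be the link with bottom $\beta(j)$. Let $e$ be the previous link of level $t$ along the cycle, with $e=e'$ if there is no other. The stretch from $e$ to $e'$ is an arch. There is $i\neq j$ with $\beta(i)=e^-$: if $e=e'$, then $\beta$ has a single value and any $i\neq j$ will do. The Claim gives $\psi_j$, with values in $L_{t+1}$, such that $\psi_j(j)\succ\beta(j)$ and $\psi_j\not>\beta$. All values of $\psi_1,\dots,\psi_q$ lie on floor $t$, so $\{\psi_1,\dots,\psi_q\}$ covers $\beta$. This contradicts (W2).
\end{proof}

\subsection{The reduction}

A coloring of the vertices of a hypergraph with $q$ colors is \emph{rainbow} if every edge contains all $q$ colors. We use the following known result.

\begin{theorem}[Guruswami and Lee~\cite{GL18}]\label{THM:GL}
For all fixed integers $q,C\geq2$, it is NP-hard to distinguish the $2q$-uniform hypergraphs that have a rainbow coloring with $q$ colors from those in which every coloring with $C$ colors has a monochromatic edge.
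\end{theorem}

\begin{proof}[Proof of Theorem~\ref{THM:main}(ii)]
Let $C$ be the number of orders on $W$, and let $(V,\mathcal E)$ be a $2q$-uniform hypergraph. We take one copy of $W$ for each vertex, with the constants shared by all copies. Formally, put $U\coloneqq H\cup(V\times H^q)$. For $v\in V$, write $\varphi_v\coloneqq(v,\varphi)$ if $\varphi\in H^q$, and $h_v\coloneqq h$ if $h\in H$. The choice $c$ has the following menus:
\begin{enumerate}[label=(M\arabic*)]
\item $\{\varphi_v,\psi_v\}$, for $v\in V$ and $\varphi\parallel\psi$; nothing is rejected.
\item $\{\varphi_v\}\cup\{\psi_v:\psi\in X\}$, for $v\in V$ and $X$ covering $\varphi$; only $\varphi_v$ is rejected.
\item $\{h\}\cup\{\varphi_v:v\in E\}$, for $E\in\mathcal E$ and $\varphi$ reaching $h$; only $h$ is rejected.
\end{enumerate}
In (M1) and (M2), for every $i$, the chosen items are exactly those whose value at $i$ is maximal among the values at $i$ of the menu. So these clauses agree whenever they produce the same menu. A menu in (M3) contains one constant and involves several vertices, so it causes no conflict either. Thus $c$ is well defined. Since $H$ is fixed, $c$ is computable in polynomial time.

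Suppose $\sigma\colon V\to\{1,\dots,q\}$ is a rainbow coloring. Pull $H$ back along the map $\varphi_v\mapsto\varphi(\sigma(v))$. By the previous paragraph, this order explains the menus in (M1) and (M2). In a menu of (M3), the chosen items are mapped onto the whole range of $\varphi$, because $E$ contains all colors. So they are pairwise unrelated, and one of them is above $h$. By transitivity, none of them is below $h$. Hence a pullback of $H$ rationalizes $c$.

Suppose now that every coloring with $C$ colors has a monochromatic edge, and that some order $\succ^*$ rationalizes $c$. Color each vertex $v$ by the order $\{(\varphi,\psi):\varphi_v\succ^*\psi_v\}$ on $W$. Let $E$ be a monochromatic edge, and let $>$ be its color. The menus (M1) and (M2) at any vertex of $E$ give (W1) and (W2). If $\varphi$ reaches $h$, then (M3) gives $\varphi_v\succ^*h$ for some $v\in E$, and so $\varphi>h$. Thus (W3) holds as well, contradicting Lemma~\ref{LEM:impossible}. Therefore, in this case no order rationalizes $c$. The result follows from Theorem~\ref{THM:GL}.
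\end{proof}

\section{The decision problem for Ferrers properties and forbidden patterns}\label{SECT:class}

Theorem~\ref{THM:main}(ii) does not apply to submodels of $\B$, and it needs duplicated items. Two direct reductions cover the remaining cases of our classifications. In describing menus, we underline the chosen items.

\subsection{Ferrers properties}

\begin{lemma}\label{LEM:32}
It is NP-hard to distinguish the choices rationalized by an order omitting both $\mathbf4$ and $\ch32$ from those rationalized by no order omitting $\ch32$.
\end{lemma}

\begin{proof}
We reduce from \textsc{3-Sat}, with three distinct variables in each clause. The items are the literals $\xi_i,\neg\xi_i$, an item $m_i$ for each variable, and items $b_C,p_C,q_C$ for each clause $C$. The menus are
\[
\underline{\xi_i}\ \underline{\neg\xi_i}\ m_i\,,\qquad
\underline{m_i}\ \underline{m_j}\ \underline{m_k}\ b_C\,,\qquad
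\underline{p_C}\ q_C\,,\qquad
\underline{p_C}\ \underline{b_C}\,,\qquad
\underline{\neg\eta}\ \underline{q_C}\,.
\]
The first is included for each variable, and the others for each clause $C$, where $i,j,k$ index the variables of $C$ and $\eta$ ranges over its literals.

Suppose an order omitting $\ch32$ rationalizes this choice. For each $i$, declare true one of $\xi_i,\neg\xi_i$ that lies above $m_i$. Each clause $C$ has a literal $\eta$ whose variable $i$ satisfies $m_i\succ b_C$. If $\eta$ were false, we would have $\neg\eta\succ m_i\succ b_C$ and $p_C\succ q_C$. The strict $(3,2)$ property would give $\neg\eta\succ q_C$ or $p_C\succ b_C$, and both are excluded. So the formula is satisfied.

Conversely, given a satisfying assignment, select a true literal $\eta_C$ in each clause, with variable $i(C)$. Take exactly the following preferences:
\begin{itemize}
\item the true literal of variable $i$ is above $m_i$, and $m_{i(C)}\succ b_C$;
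\item every literal $\eta$ is above every $b_C$, and is above $q_C$ unless $\neg\eta\in C$;
\item $p_C\succ q_C$, and $p_C\succ b_D$ for all $D\neq C$.
\end{itemize}
The only chains of three items are $\eta_C\succ m_{i(C)}\succ b_C$. So this is an order omitting $\mathbf4$, and it rationalizes the choice. To see that it omits $\ch32$, let $y\succ z$; we need $\eta_C\succ z$ or $y\succ b_C$. This is clear if $y$ is a literal or $z$ is some $b_D$. Otherwise $(y,z)=(p_D,q_D)$. Then $y\succ b_C$ if $D\neq C$, and $\eta_C\succ z$ if $D=C$.
\end{proof}

\begin{theorem}\label{THM:Ferrers}
Let $\F$ be any set of weak or strict $(m,n)$-Ferrers properties, with $m\geq2$. If at least one of $\ch22$ and $\ch31$ fails to satisfy $\F$, then the $\K_\F$-lifting problem is polynomial. Otherwise, it is NP-complete.
\end{theorem}

\begin{proof}
The first case follows from Theorems~\ref{THM:strong} and~\ref{THM:scale}. In the second case, $\K_\F$ is defined by omitting some patterns $\ch mn$, each of which has $m\geq4$ or is one of $\ch33$ and $\ch32$. Only finitely many of them are minimal, so the problem is in NP. If $\ch32$ is among them, Lemma~\ref{LEM:32} gives hardness. If it is not, then $\K_\F$ contains the order $H_9\notin\B$ of Example~\ref{EX:nine}, and Theorem~\ref{THM:main}(ii) applies.
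\end{proof}

For $\F=\emptyset$, we obtain that the joint lifting of $(\alpha)$, $(\gamma)$ and $(\rho)$ is NP-complete.

\begin{remark}\rm\label{REM:inside}
Every order omitting $\ch32$ belongs to $\B$. Indeed, a shortest heavy cycle is not of type $\sP\sP\sR$, so it contains a stretch of type $\sP\sP\sR\sP$. The strict $(3,2)$ property replaces this stretch by one strict step, which gives a shorter heavy cycle. Thus $\B$ has a submodel with an NP-complete lifting problem. This is why statement (c) of Corollary~\ref{COR:largest} allows the rationalizing order to lie outside $\K$.
\end{remark}

\subsection{One forbidden pattern}

\begin{lemma}\label{LEM:two}
It is NP-hard to distinguish the choices rationalized by a disjoint union of two chains from those rationalized by no order, even if all menus have at most three items.
\end{lemma}

\begin{proof}
We reduce from the $2$-colorability of $3$-uniform hypergraphs without isolated vertices, which is NP-complete~\cite{Lov73}. Order each edge $E$ cyclically, and write $v'$ for the successor of $v$ in $E$. The items are $\top_0,\top_1,\bot_0,\bot_1$, together with the \emph{inner} items $x_v$ for each vertex $v$, and $y_{E,v}$ for each edge $E$ and $v\in E$. For all $s\in\{0,1\}$, all inner items $z$, and all $v\in E$, the menus are
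\[
\underline{\top_{1-s}}\ \underline{\bot_s}\,,\qquad
\underline{\top_0}\ \underline{\top_1}\ z\,,\qquad
\underline{x_v}\ \underline{y_{E,v}}\ \bot_s\,,\qquad
\underline{x_{v'}}\ \underline{y_{E,v'}}\ y_{E,v}\,.
\]

Let $\chi$ be a $2$-coloring with no monochromatic edge. Chain $s$ lists, from the top, the item $\top_s$, the $x_v$ with $\chi(v)=s$, the $y_{E,v}$ with $\chi(v)\neq s$, and $\bot_s$. Each edge has exactly one vertex $v$ with $\chi(v)=\chi(v')$; for this vertex, place $y_{E,v'}$ above $y_{E,v}$. In every menu, the two chosen items lie on different chains, and the rejected item, if any, is below the one on its own chain. So the two chains rationalize the choice.

Conversely, let an order rationalize the choice. Say that an inner item $z$ has color $s$ if $\top_s\succ z\succ\bot_s$. Since $\top_{1-s}\not\succ\bot_s$, no item has both colors, and items of different colors are unrelated. For each $s$, one of $x_v$ and $y_{E,v}$ is above $\bot_s$. It is below $\top_0$ or $\top_1$, and so it has color $s$. Thus all inner items are colored, and $x_v$ and $y_{E,v}$ have opposite colors. If the three items $x_v$ of an edge $E$ had the same color, the last menu would force $y_{E,v'}\succ y_{E,v}$ for all $v\in E$, which is a cycle. Hence no edge is monochromatic.
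\end{proof}

\begin{theorem}\label{THM:pattern}
Let $Q$ be an order with at least two items. The lifting problem for the class of orders omitting $Q$ is polynomial if $Q$ is isomorphic to a restriction of $\ch22$ or of $\ch31$. Otherwise, it is NP-complete.
\end{theorem}

\begin{proof}
The orders omitting $\mathbf2$, $\mathbf3$, $\ch21$, $\ch22$ and $\ch31$ form, respectively, the scalable classes $\Z_0$, $\D$, $\Sigma\Z_0$, $\I_\infty$ and $\T$. The orders omitting $\ch11$ are the chains. A choice lifts to a chain if and only if it is single-valued and lifts to a weak order, since ties can then be broken arbitrarily. This covers the first case.

In the second case, the problem is clearly in NP. If $Q$ is not a disjoint union of at most two chains, then every disjoint union of two chains omits it, and Lemma~\ref{LEM:two} applies. If $Q$ contains $\mathbf4$ or equals $\ch33$, then all pullbacks of $H_9$ omit it, and Theorem~\ref{THM:main}(ii) applies. The only pattern left is $\ch32$, which is settled by Lemma~\ref{LEM:32}.
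\end{proof}

\section{Conclusions}\label{SECT:concl}

We have shown that, unless $\mathrm P=\mathrm{NP}$, the efficiently testable classes of finite partial orders closed under deletion and duplication have a largest member. It is described both by a numerical representation and by the absence of heavy cycles. For a modeler, the criterion is easy to apply: one admissible preference with a heavy cycle, such as $\ch33$ or $\ch42$, makes it NP-hard to recover any transitive explanation of the data. Pareto dominance with two criteria already admits $\ch33$. So data generated by two criteria are hard to explain even if arbitrarily many criteria may be used.

Three questions remain open. First, Remark~\ref{REM:inside} shows that the exact lifting problem varies among the submodels of $\B$, and we have no general classification of these. Second, our arguments concern finite ground sets; on infinite ones, a lifting must also provide maximal items in all menus. Third, our input is an explicit list of menus. It would be of interest to determine the complexity of the satisfiability problem of~\cite{CGMW}, where menus are described by set terms, under the semantics of blurred interval orders.

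\end{document}
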